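# Max-flow min-cut ratio with three sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in an undirected network with three sources, each with any number of sinks, the sparsest cut value is at most $4/3$ times the maximum fractional concurrent flow value. The constant is best possible. With four sources, the worst-case ratio lies between $15/11$ and $3/2$.

*Keywords:* Sparsest cut problem; Maximum concurrent flow; Fixed number of sources; Terminal embedding

## 1. Introduction

The sparsest cut of a network bounds the rate at which its demands can be served simultaneously. We ask how accurate this bound is when the demands originate from a few sources.

**Problem 1.1** (*$k$-source max-flow min-cut ratio*). Let $G=(V,E)$ be a connected undirected graph with edge capacities $c_e>0$ and sources $s_1,\dots,s_k\in V$, not necessarily distinct. Each vertex $v\ne s_i$ has a demand $d_{v,i}\geqslant 0$ for $s_i$, and some demand is positive. For a cut $E'=(U;V\setminus U)$, let $c(E')$ be its capacity and $\mathrm{dem}(E')$ the total demand it separates. Let $\Phi$ be the minimum of $c(E')/\mathrm{dem}(E')$ over the cuts with $\mathrm{dem}(E')>0$. Let $\lambda$ be the largest number such that fractional flows of value $\lambda d_{v,i}$ from $s_i$ to $v$, for all $v$ and $i$, fit in the capacities together. Find the supremum $\gamma_k$ of $\Phi/\lambda$ over all such instances.

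We always have $\lambda\leqslant\Phi$. Hong and Choi [6] showed that $\Phi$ is computable in polynomial time for fixed $k$. They noted that for $k=2$ this already follows from the equality $\gamma_2=1$ [7,13]. Thus three is the smallest number of sources for which their problem can differ from its LP-relaxation.

In this paper, we prove that $\gamma_3=4/3$. We also prove that $15/11\leqslant\gamma_4\leqslant 3/2$, so $\gamma_k\leqslant 4/3$ holds exactly when $k\leqslant3$. For the server networks of [6], the first result has the following meaning. If no removal of edges from a three-server network disconnects more demand than the capacity removed, then three quarters of every demand can be delivered at once. A classical instance (see [12]) shows that no larger fraction can be guaranteed.

**Example 1.2** (*Three sources on $K_{2,3}$*). Let $G$ be the complete bipartite graph with sides $\{s_3,u\}$ and $\{s_1,s_2,v\}$ and unit capacities. Put a unit demand on each of the four pairs contained in a side. Each pair contains a source and is at distance two, so $8\lambda\leqslant6$. If $U$ has $x$ vertices in the first side and $y$ in the second, the capacity of its cut exceeds the separated demand by $(x-y)(x-y+1)\geqslant0$. Hence $\Phi\geqslant1$ and $\gamma_3\geqslant4/3$.

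The asymptotic behavior of the ratio is well understood. Following Leighton and Rao [10], Linial et al. [11] and Aumann and Rabani [1] bounded it logarithmically in the number of source–sink pairs by means of embeddings into $\ell_1$. Günlük [5] proved that $\gamma_k=\mathrm O(\log k)$, and Chekuri et al. [3] gave a short proof. These bounds do not determine the ratio for small $k$. Exact constants are known under some restrictions on $G$. For instance, the worst-case ratio on series–parallel graphs is $2$ [2,9].

For three sources on an arbitrary graph, one can apply the two-source theorem to each pair of sources and average the three flows, which gives $\gamma_3\leqslant3/2$. We know of no better earlier bound, even when each source has a single sink. The closest result is due to Karzanov [8] (see also Chapter 72 of [14]). When the demand pairs form $K_5$ or the union of a triangle and a star, he showed that cuts and $K_{2,3}$-metrics suffice to certify infeasibility, and the bound $4/3$ follows for these demand patterns. Neither pattern contains three disjoint pairs.

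## 2. Ratio in the case of three sources

In this section, we prove that $\gamma_3\leqslant4/3$. We first recall the standard reduction to an embedding problem [1,11]. Only the distances to the sources need a lower bound, as in [5] and in the terminal embeddings of Elkin et al. [4]. A *semimetric* is a metric in which distinct points may be at distance zero.

**Lemma 2.1.** *Let $\alpha,\beta>0$. Suppose that for every semimetric $\rho$ on a finite set $V$ and all $s_1,\dots,s_k\in V$, there is a map $f:V\to\mathbb R^m$, for some $m$, such that*
$$\|f(u)-f(v)\|_1\leqslant\alpha\rho(u,v),\qquad \|f(v)-f(s_i)\|_1\geqslant\beta\rho(v,s_i)\tag{1}$$
*for all $u,v\in V$ and all $i$. Then $\gamma_k\leqslant\alpha/\beta$.*

**Proof.** Take an instance of Problem 1.1. By LP-duality [15], there are nonnegative edge lengths whose shortest-path semimetric $\rho$ satisfies $\sum_{uv\in E}c_{uv}\rho(u,v)\leqslant\lambda$ and $\sum_{v,i}d_{v,i}\rho(v,s_i)\geqslant1$. Let $f$ satisfy (1). For every coordinate $j$ and every $t\in\mathbb R$, the possibly empty cut $E'$ defined by $\{v:f_j(v)>t\}$ has $c(E')\geqslant\Phi\,\mathrm{dem}(E')$. Integrating over $t$ and summing over $j$, we get
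$$\alpha\lambda\geqslant\sum_{uv\in E}c_{uv}\|f(u)-f(v)\|_1\geqslant\Phi\sum_{v,i}d_{v,i}\|f(v)-f(s_i)\|_1\geqslant\beta\Phi.\qquad\square$$

Fix $\rho$ and $s_1,s_2,s_3$. We will construct $f$ with $\alpha=4$, $\beta=3$ and $m=4$. In the rest of this section, $(i,j,l)$ denotes a permutation of $(1,2,3)$. We write $e_1,e_2,e_3$ for the unit vectors of $\mathbb R^3$ and $\mathbf 1$ for their sum.

Assign to each $v\in V$ the point $q(v)$ with coordinates
$$q_i(v)=\tfrac12\bigl(\rho(v,s_j)+\rho(v,s_l)-\rho(s_j,s_l)\bigr).$$
By the triangle inequality, $q(v)\in\mathbb R^3_+$. Put $a_i=q_i(s_i)$, so that $q(s_i)=a_ie_i$, and number the sources so that $a_1\geqslant a_2\geqslant a_3$. Define
$$x_i(q)=a_i-q_i+q_j+q_l\qquad(q\in\mathbb R^3_+).$$
Substitution gives
$$x_i(q(v))=\rho(v,s_i).\tag{2}$$

**Lemma 2.2.** *For all $u,v\in V$, the vector $q(u)-q(v)$ is $\rho(u,v)$ times a convex combination of $\pm e_1,\pm e_2,\pm e_3,\pm\mathbf 1$.*

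**Proof.** The linear part of $x=(x_1,x_2,x_3)$ is nonsingular and maps these eight vectors to the vertices of $[-1,1]^3$. By (2) and the triangle inequality, $x(q(u))-x(q(v))\in\rho(u,v)[-1,1]^3$. $\square$

It is therefore enough to control the expansion of a map on $\mathbb R^3_+$ in four directions. We will arrange that a signed sum of its coordinates equals $3x_i+\psi_i$, where the correction $\psi_i$ is nonnegative and vanishes at $q(s_i)$.

The correction is built from the vectors $w^r(J)\in\mathbb R^3$ of Table 1, indexed by $r\in\{0,1,2,3\}$ and $J\subseteq\{1,2,3\}$. In the tables, sets are written without braces or commas.

**Table 1.** The vectors $w^r(J)$.

| $J$ | $r=0$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| ∅ | (0,0,0) | (1,0,0) | (1,1,0) | (1,1,1) |
| 1 | (1,0,0) | (0,0,0) | (0,0,1) | (0,1,1) |
| 2 | (0,1,0) | (0,1,1) | (0,0,1) | (1,0,1) |
| 3 | (0,0,1) | (0,1,1) | (1,1,1) | (1,1,0) |
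| 12 | (1,1,0) | (0,2,0) | (1,1,0) | (1,1,0) |
| 13 | (1,0,1) | (0,0,2) | (0,0,2) | (1,0,1) |
| 23 | (0,1,1) | (0,1,1) | (0,0,2) | (0,1,1) |
| 123 | (0,0,0) | (0,0,0) | (0,0,0) | (0,0,0) |

For $i\notin J$, let $\Delta^r(J,i)=w^r(J\cup\{i\})-w^r(J)$. The next lemma lists all the properties of the table that we need.

**Lemma 2.3.**

(a) *Every $w^r(J)$ is nonnegative. Moreover, $w^r_i(\{i\})=0$ if $i\leqslant r$, and $w^r_i(\emptyset)=0$ if $i>r$.*

(b) *The vector $p=\Delta^r(J,i)$ satisfies $-1\leqslant p_i\leqslant2$ and $p_j,p_l\leqslant1$. The sum $p_j+p_l$ is $0$ if $|J|\leqslant1$, and $-2$ if $|J|=2$.*

(c) *If $r'\leqslant r\leqslant r''$, then*
$$\Delta^{r'}(\emptyset,i)+\Delta^{r}(\{i\},j)+\Delta^{r''}(\{i,j\},l)\leqslant\mathbf 1.\tag{3}$$

**Proof.** Part (a) is read from Table 1. Subtracting its rows gives Table 2, from which (b) is read.

**Table 2.** The vectors $\Delta^r(J,i)$.

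| $J$ | $i$ | $r=0$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|---|
| ∅ | 1 | (1,0,0) | (−1,0,0) | (−1,−1,1) | (−1,0,0) |
| ∅ | 2 | (0,1,0) | (−1,1,1) | (−1,−1,1) | (0,−1,0) |
| ∅ | 3 | (0,0,1) | (−1,1,1) | (0,0,1) | (0,0,−1) |
| 1 | 2 | (0,1,0) | (0,2,0) | (1,1,−1) | (1,0,−1) |
| 2 | 1 | (1,0,0) | (0,1,−1) | (1,1,−1) | (0,1,−1) |
| 1 | 3 | (0,0,1) | (0,0,2) | (0,0,1) | (1,−1,0) |
| 3 | 1 | (1,0,0) | (0,−1,1) | (−1,−1,1) | (0,−1,1) |
| 2 | 3 | (0,0,1) | (0,0,0) | (0,0,1) | (−1,1,0) |
| 3 | 2 | (0,1,0) | (0,0,0) | (−1,−1,1) | (−1,0,1) |
| 12 | 3 | (−1,−1,0) | (0,−2,0) | (−1,−1,0) | (−1,−1,0) |
| 13 | 2 | (−1,0,−1) | (0,0,−2) | (0,0,−2) | (−1,0,−1) |
| 23 | 1 | (0,−1,−1) | (0,−1,−1) | (0,0,−2) | (0,−1,−1) |

For (c), take the coordinatewise maxima
$$A_i^r=\max_{r'\leqslant r}\Delta^{r'}(\emptyset,i),\qquad C_l^r=\max_{r''\geqslant r}\Delta^{r''}(\{i,j\},l).$$
The left side of (3) is at most $M_{ijl}^r=A_i^r+\Delta^r(\{i\},j)+C_l^r$. Table 3 lists these vectors, and no entry exceeds $1$. $\square$

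**Table 3.** The upper bounds for (3).

| | $r=0$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| $A_1^r$ | (1,0,0) | (1,0,0) | (1,0,1) | (1,0,1) |
| $A_2^r$ | (0,1,0) | (0,1,1) | (0,1,1) | (0,1,1) |
| $A_3^r$ | (0,0,1) | (0,1,1) | (0,1,1) | (0,1,1) |
| $C_3^r$ | (0,−1,0) | (0,−1,0) | (−1,−1,0) | (−1,−1,0) |
| $C_2^r$ | (0,0,−1) | (0,0,−1) | (0,0,−1) | (−1,0,−1) |
| $C_1^r$ | (0,0,−1) | (0,0,−1) | (0,0,−1) | (0,−1,−1) |
| $M_{123}^r$ | (1,0,0) | (1,1,0) | (1,0,0) | (1,−1,0) |
| $M_{213}^r$ | (1,0,0) | (0,1,0) | (0,1,0) | (−1,1,0) |
| $M_{132}^r$ | (1,0,0) | (1,0,1) | (1,0,1) | (1,−1,0) |
| $M_{312}^r$ | (1,0,0) | (0,0,1) | (−1,0,1) | (−1,0,1) |
| $M_{231}^r$ | (0,1,0) | (0,1,0) | (0,1,1) | (−1,1,0) |
| $M_{321}^r$ | (0,1,0) | (0,1,0) | (−1,0,1) | (−1,0,1) |

For $t\geqslant0$ and $q\in\mathbb R^3_+$, let $r(t)=|\{n:a_n>t\}|$ and $J_q(t)=\{n:q_n>t\}$. Define
$$\psi(q)=\int_0^\infty w^{r(t)}(J_q(t))\,dt,\qquad g(q)=q_1+q_2+q_3-\min\{q_1,q_2,q_3\}.\tag{4}$$
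The integral is finite because $w^0(\emptyset)=0$. When $a$ and $q$ are $0$–$1$ vectors, $\psi(q)$ is a single entry of Table 1. For instance, the graph metric of Example 1.2 has $a=(1,1,0)$ and uses the column $r=2$. In general, (4) combines these cases level by level.

Finally, define $h=(h_0,h_1,h_2,h_3):\mathbb R^3_+\to\mathbb R^4$ by
$$h_i=g-\tfrac12(3x_i+\psi_i)\quad(i=1,2,3),\qquad h_0=2g-h_1-h_2-h_3,\tag{5}$$
and put $f(v)=h(q(v))$.

**Lemma 2.4.** *For all $v\in V$ and all $i$, we have $\|f(v)-f(s_i)\|_1\geqslant3\rho(v,s_i)$.*

**Proof.** Consider $q=a_ie_i$. If $t<a_i$, then $J_q(t)=\{i\}$ and $i\leqslant r(t)$. If $t\geqslant a_i$, then $J_q(t)=\emptyset$ and $i>r(t)$. By Lemma 2.3(a), $\psi_i(q(s_i))=0$, and $\psi_i\geqslant0$ everywhere. From (5),
$$h_0-h_i+h_j+h_l=3x_i+\psi_i.$$
By (2), this signed sum of the coordinates is zero at $q(s_i)$ and at least $3\rho(v,s_i)$ at $q(v)$. $\square$

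**Lemma 2.5.** *For all $u,v\in V$, we have $\|f(u)-f(v)\|_1\leqslant4\rho(u,v)$.*

**Proof.** Changing one coordinate of $q$ by $\varepsilon$ changes the bounded integrand in (4) only on an interval of length $|\varepsilon|$. Hence $\psi$ and $h$ are continuous.

Divide $\mathbb R^3_+$ by the planes on which two coordinates are equal, or one coordinate equals $0$, $a_1$, $a_2$ or $a_3$. This gives finitely many open convex cells whose closures cover $\mathbb R^3_+$. Write $\partial_z$ for the derivative along a vector $z$. Inside a cell, a small increase of $q_i$ by $\varepsilon$ adds $i$ to $J_q(t)$ for $q_i\leqslant t<q_i+\varepsilon$. Thus
$$\partial_{e_i}\psi=\Delta^{r(q_i)}(\{n:q_n>q_i\},i).\tag{6}$$
This vector is constant on the cell, so $h$ is affine on the closure of the cell. We claim that in every cell
$$\|\partial_zh\|_1=4\qquad\text{for }z=e_1,e_2,e_3,\mathbf 1.\tag{7}$$

Suppose first that $z=e_i$. Let $p=\partial_z\psi$ and $\theta=\partial_zg$. Then $\theta=0$ if $q_i$ is the smallest coordinate, and $\theta=1$ otherwise. By (6) and Lemma 2.3(b),
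$$p_j+p_l=2\theta-2.\tag{8}$$
Since $\partial_zx_i=-1$ and $\partial_zx_j=\partial_zx_l=1$, Eqs. (5) and (8) give
$$
\begin{aligned}
2\partial_zh_0&=1+p_i, &\qquad 2\partial_zh_i&=2\theta+3-p_i,\\
2\partial_zh_j&=p_l-1, & 2\partial_zh_l&=p_j-1.
\end{aligned}
$$
By Lemma 2.3(b), the two values in the first line are nonnegative and the two in the second are nonpositive. Therefore $2\|\partial_zh\|_1=2\theta+6-p_j-p_l=8$.

Suppose next that $z=\mathbf 1$, and let $p=\partial_z\psi$. Let the cell satisfy $q_i>q_j>q_l$. Then $r(q_i)\leqslant r(q_j)\leqslant r(q_l)$, so (6) and Lemma 2.3(c) give $p\leqslant\mathbf 1$. By Lemma 2.3(b), the three vectors on the left of (3) have coordinate sums at least $-1$, $-1$ and $-3$, respectively. Hence $p_1+p_2+p_3\geqslant-5$. As $\partial_zg=2$ and $\partial_zx=\mathbf 1$, we obtain
$$2\partial_zh_n=1-p_n\geqslant0\quad(n=1,2,3),\qquad 2\partial_zh_0=5+p_1+p_2+p_3\geqslant0.$$
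These four values add up to $8$, which completes the proof of (7).

Now let $z=q(u)-q(v)$. By Lemma 2.2, (7) and the convexity of the norm, $\|\partial_zh\|_1\leqslant4\rho(u,v)$ in every cell. The segment from $q(v)$ to $q(u)$ splits into finitely many pieces, each in the closure of a cell. Summing the changes of $h$ over these pieces proves the lemma. $\square$

**Theorem 2.6.** *For every finite semimetric space $(V,\rho)$ and all $s_1,s_2,s_3\in V$, there is a map $f:V\to\mathbb R^4$ satisfying (1) with $\alpha=4$ and $\beta=3$. Every instance of Problem 1.1 with three sources satisfies*
$$\lambda\leqslant\Phi\leqslant\tfrac43\lambda,$$
*and $\gamma_3=4/3$.*

**Proof.** The first statement is Lemmas 2.4 and 2.5. Lemma 2.1 then gives $\gamma_3\leqslant4/3$, and Example 1.2 gives equality. $\square$

By Lemma 2.1 and Example 1.2, the distortion $\alpha/\beta=4/3$ cannot be improved in general, whatever the dimension.

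## 3. Bounds in the case of four sources

We now show that Theorem 2.6 does not extend to four sources. The upper bound below comes from the standard embedding by random signs.

**Proposition 3.1.** $15/11\leqslant\gamma_4\leqslant3/2$.

**Proof.** For the lower bound, take the vertices $s_1,\dots,s_4$, two vertices $y,z$, and a vertex $v_I$ for each two-element set $I\subseteq\{1,2,3,4\}$. The edges and demands are as follows:

- $y$ is joined to each $s_i$ by an edge of capacity $6$;
- $z$ is joined to each $v_I$ by an edge of capacity $8$;
- $v_I$ is joined to $s_i$ by an edge of capacity $5$ if $i\in I$, and has demand $5$ for $s_i$ if $i\notin I$.

The total capacity is $24+48+60=132$. The total demand is $60$, and every demand pair is at distance three. Hence $\lambda\leqslant132/180=11/15$.

It remains to show that $\Phi\geqslant1$. Consider a cut $(U;V\setminus U)$ with $z\notin U$, and let $Q=\{i:s_i\in U\}$. We bound its capacity minus its separated demand. The edges at $y$ contribute at least $6\min\{|Q|,4-|Q|\}$. Put $\delta_I=|Q\cap I|-|Q\setminus I|$. The edges and demands at $v_I$ contribute $5\delta_I$ if $v_I\notin U$, and $8-5\delta_I$ if $v_I\in U$.

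The six sets $I$ form three complementary pairs, and the two sets of a pair have opposite values of $\delta_I$. A pair thus contributes at least $0$, $-2$ or $-12$ when $|\delta_I|$ is $0$, $1$ or $2$, respectively. There are three cases.

- If $|Q|\in\{0,4\}$, every $\delta_I$ is zero, and the total is at least $0$.
- If $|Q|\in\{1,3\}$, every $|\delta_I|$ is $1$, and the total is at least $6-3\cdot2=0$.
- If $|Q|=2$, one pair has $|\delta_I|=2$ and the others have $\delta_I=0$. The total is at least $12-12=0$.

Hence $\Phi\geqslant1$ and $\gamma_4\geqslant15/11$.

For the upper bound, given a semimetric $\rho$, define $f_\sigma(v)=\frac1{16}\sum_i\sigma_i\rho(v,s_i)$ for $\sigma\in\{-1,1\}^4$. With $b_i=\rho(u,s_i)-\rho(v,s_i)$ and $\sigma$ uniformly random,
$$\|f(u)-f(v)\|_1=\mathbb E\Bigl|\sum_i\sigma_ib_i\Bigr|.$$
This is a convex function of $b$, and $|b_i|\leqslant\rho(u,v)$. It is therefore at most $\rho(u,v)\,\mathbb E|\sum_i\sigma_i|=\frac32\rho(u,v)$. It is also at least $|\mathbb E(\sigma_j\sum_i\sigma_ib_i)|=|b_j|$, which equals $\rho(v,s_j)$ when $u=s_j$. Lemma 2.1 applies with $\alpha=3/2$ and $\beta=1$. $\square$

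**Remark 3.2.** The exact value of $\gamma_4$ remains open. We also do not know the worst-case ratio for three source–sink pairs, since Example 1.2 has four. It is at most $4/3$ by Theorem 2.6, and the following instance shows that it is at least $5/4$.

Take unit demands on $(s_i,t_i)$ for $i=1,2,3$, a further vertex $z$, and a vertex for each $\tau\in\{-1,1\}^3$. Join $\tau$ to $z$, to $s_i$ if $\tau_i=1$, and to $t_i$ if $\tau_i=-1$, with unit capacities. There are $32$ edges and each pair is at distance four, so $\lambda\leqslant8/3$.

Suppose that a cut $(U;V\setminus U)$ separates exactly $p\geqslant1$ pairs. A vertex $\tau$ with $n$ neighbors in $U$ meets at least $\min\{n,4-n\}$ cut edges. Group the vertices $\tau$ by their $3-p$ coordinates belonging to the unseparated pairs. Within a group, $n$ takes each value $b+j$ exactly $\binom pj$ times, for some $0\leqslant b\leqslant4-p$. For $p=1,2,3$, a group thus meets at least $1,4,10$ cut edges, and the cut has capacity at least $4,8,10$, respectively. Hence $\Phi\geqslant10/3$ and $\Phi/\lambda\geqslant5/4$.

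## References

[1] Y. Aumann, Y. Rabani, An $\mathrm O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm, SIAM J. Comput. 27 (1) (1998) 291–301.

[2] A. Chakrabarti, A. Jaffe, J.R. Lee, J. Vincent, Embeddings of topological graphs: lossy invariants, linearization, and 2-sums, in: 49th FOCS, 2008, pp. 761–770.

[3] C. Chekuri, F.B. Shepherd, C. Weibel, Flow-cut gaps for integer and fractional multiflows, J. Combin. Theory Ser. B 103 (2) (2013) 248–273.

[4] M. Elkin, A. Filtser, O. Neiman, Terminal embeddings, Theoret. Comput. Sci. 697 (2017) 1–36.

[5] O. Günlük, A new min-cut max-flow ratio for multicommodity flows, SIAM J. Discrete Math. 21 (1) (2007) 1–15.

[6] S.-P. Hong, B.-C. Choi, Polynomiality of sparsest cuts with fixed number of sources, Oper. Res. Lett. 35 (2007) 739–742.

[7] T.C. Hu, Multi-commodity network flows, Oper. Res. 11 (3) (1963) 344–360.

[8] A.V. Karzanov, Half-integral five-terminus flows, Discrete Appl. Math. 18 (1987) 263–278.

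[9] J.R. Lee, P. Raghavendra, Coarse differentiation and multi-flows in planar graphs, Discrete Comput. Geom. 43 (2) (2010) 346–362.

[10] F.T. Leighton, S.B. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J. ACM 46 (6) (1999) 787–832.

[11] N. Linial, E. London, Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, Combinatorica 15 (2) (1995) 215–245.

[12] H. Okamura, P.D. Seymour, Multicommodity flows in planar graphs, J. Combin. Theory Ser. B 31 (1) (1981) 75–81.

[13] B.A. Papernov, Feasibility of multicommodity flows, Stud. Discrete Optim. (1976) 230–261 (in Russian).

[14] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, Berlin, 2003.

[15] F. Shahrokhi, D.W. Matula, The maximum concurrent flow problem, J. ACM 37 (2) (1990) 318–334.
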